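# Degree-Uniform Chebyshev Acceleration of Alternating Projections: Complexity, Convergence Radius, and Exact Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Chen proved that fixed-degree Chebyshev acceleration of alternating projections converges locally near a clean intersection of manifolds. Their neighborhood and prefactor may depend on the degree, so the work estimate $O(\theta^{-1})$ in the Friedrichs angle $\theta$ remained a spectral prediction. We prove this estimate for a Dykstra-type realization of the same polynomials. If both manifolds have reach at least $\tau$ and $0<\mu\le\frac12$, the iteration converges from every point within $\frac12(1-\mu)\tau\sin\theta$ of the intersection. Its limit is exactly the nearest point of the intersection, and relative accuracy $\varepsilon$ costs $O(\mu^{-2}\theta^{-1}\log(1/\varepsilon))$ projections, with an absolute constant. On a smaller tube, the Chebyshev minimax bound holds for all degrees at once, up to an explicit curvature factor. The radius $\frac12\tau\sin\theta$ is optimal up to the factor $\cos(\theta/2)$, and the limiting rate is optimal among deterministic projection methods in high dimension.

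## 1 Introduction

Let $\mathcal M_1,\mathcal M_2$ be embedded submanifolds of a Euclidean space $\mathcal E$ whose nearest-point maps can be evaluated. Alternating projections (AP) seek a point of $\mathcal M:=\mathcal M_1\cap\mathcal M_2$ by iterating
$$S_{\rm AP}=P_{\mathcal M_1}P_{\mathcal M_2}.$$
The intersection is *clean* at $x$ if $\mathcal M$ is a manifold near $x$ and $T_x\mathcal M=T_x\mathcal M_1\cap T_x\mathcal M_2$. Near a clean intersection with Friedrichs angle at least $\theta$, AP converges with every factor above $\rho:=\cos^2\theta$ [2, 16]. A fixed error reduction can therefore cost on the order of $\theta^{-2}$ evaluations.

For subspaces, the classical remedy is Chebyshev acceleration [13, 5]. With $T_m$ the Chebyshev polynomial of the first kind, set
$$p_m^\rho(\lambda):=\frac{T_m(2\lambda/\rho-1)}{T_m(2/\rho-1)},\qquad r:=\frac{1-\sin\theta}{1+\sin\theta},\qquad C_m(\rho):=\max_{[0,\rho]}|p_m^\rho|=\frac{2r^m}{1+r^{2m}}.$$
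Zheng and Chen [20, Theorem 5.3 and Corollary 5.5] carried this to $C^{2,\alpha}$ manifolds. For each fixed $m$, their two nonlinear realizations of $p_m^\rho$ converge locally, with every factor above $C_m(\rho)$ per cycle of $m$ AP evaluations. With one more derivative, the limit from $x+v$, $v\in T_x\mathcal M$, lies within $O(\|v\|^4)$ of $P_{\mathcal M}(x+v)$.

Since $C_m(\rho)^{1/m}\to r$, these results suggest an $O(\theta^{-1})$ work bound. They do not imply one, as [20, Remark 5.6] points out, because the neighborhood and prefactor are not controlled as $m$ grows. Optimally tuned generalized AP attains every factor above $r$, but also on an unquantified neighborhood [10].

A second question concerns the limit. The AP limit approximates $P_{\mathcal M}$ [2] and induces a retraction [8]. Computing $P_{\mathcal M}$ itself efficiently is described as a challenge in [8, Remark 3.1]. For convex sets, nearest points are computed by Dykstra's algorithm [9] and its accelerations [7, 18]. The method closest to ours is the averaged alternating modified reflections (AAMR) scheme of Aragón Artacho and Campoy, whose best rate on subspaces is $r$ [3]. We know of no corresponding accelerated bound on manifolds.

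We address both questions with one iteration. Let $\tau$ bound the reach of the two manifolds from below, in the local sense of Assumption 2.1. We prove the following.

(i) *Nonlinear complexity and exact projection.* If $\operatorname{dist}(y,\mathcal M)\le\frac12(1-\mu)\tau\sin\theta$, the iterates converge to $P_{\mathcal M}(y)$, and relative accuracy $\varepsilon$ costs $O(\mu^{-2}\theta^{-1}\log(1/\varepsilon))$ projections (Theorem 3.1(i)). Fourth-order agreement for tangent perturbations thus becomes equality for all perturbations. The manifolds need only be $C^{1,1}$, and transversality is not required.

(ii) *Uniformity in the degree.* A single run realizes all the polynomials $p_m^\rho$. On a tube independent of $m$, its relative error is at most $C_m(\rho)$ times an explicit curvature factor (Theorem 3.1(ii)–(iii)). Every factor above $r$ is admissible, with prefactor $3$ (Corollary 4.1).

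(iii) *Optimality.* In general, no iteration fixing $\mathcal M$ has a continuous limiting map on the closed tube of radius $\tau\sin(\theta/2)$. With one restart, the leading term of our work bound for feasibility matches an oracle lower bound derived from [15] (Section 4).

Section 2 collects the geometric and linear estimates. Section 3 defines the iteration and proves the main theorem. Section 4 treats retractions, work bounds, and optimality.

## 2 Geometric and spectral preliminaries

Throughout, $\mathcal E$ is finite-dimensional, $\mathcal M_1,\mathcal M_2$ are $C^1$ embedded submanifolds, and $N_x$ denotes a normal space. For $\theta\in(0,\pi/2)$, put
$$s:=\sin\theta,\qquad c:=\cos\theta,\qquad q:=\sqrt r=\frac{c}{1+s},\qquad t_k:=\frac{1+r^k}{1-r}\quad(k\ge0).$$
Direct calculation gives
$$t_1=\frac1s,\quad t_{k+1}=1+rt_k,\quad t_k\ge\frac12+\frac1{2s},\quad 1+r=\frac{2q}{c},\quad 1-q\ge\frac s2,\quad C_m(\rho)=\frac{t_0q^{2m}}{t_{2m}}.\tag{2.1}$$

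### 2.1 Clean intersection, curvature, and Friedrichs angle

At a point of clean intersection, the Friedrichs cosine is $c_F(x):=\|P_{T_x\mathcal M_1}P_{T_x\mathcal M_2}-P_{T_x\mathcal M}\|$.

**Assumption 2.1 (Angle and curvature bounds at $x$).** The intersection is clean at $x\in\mathcal M$, and $c_F(x)\le\cos\theta$. For $i=1,2$, the set $\mathcal M_i\cap\overline B(x,4\tau)$ is closed, and all $p,p'$ in it satisfy
$$\|P_{N_p\mathcal M_i}(p'-p)\|\le\frac{\|p'-p\|^2}{2\tau},\qquad \|P_{T_p\mathcal M_i}-P_{T_{p'}\mathcal M_i}\|\le\frac{\|p'-p\|}{\tau}.\tag{2.2}$$

**Remark 2.2 (Scope of the assumption).** Closed $C^2$ submanifolds of reach at least $\tau$ satisfy (2.2) globally. The first inequality is [11, Theorem 4.18], and the second follows from the bound $\sin(\frac12\angle(T_p,T_{p'}))\le\|p-p'\|/(2\tau)$ in [6].

Any embedded $C^{1,1}$ submanifold is locally closed and is locally a graph with Lipschitz derivative. Decreasing $\tau$ shrinks the ball and weakens (2.2). Hence the conditions involving $\tau$ hold with one value of $\tau$ on any compact subset of $\mathcal M$. In particular, they are automatic in the setting of [20, Section 5].

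Our statements are invariant under translations and dilations. **In all lemmas and in the proof of Theorem 3.1, Assumption 2.1 holds with $x=0$ and $\tau=1$.** Expanding the square then shows that, for $p,p'$ as in (2.2),
$$\|p+v-p'\|\ge1\qquad\text{for every unit vector }v\in N_p\mathcal M_i.\tag{2.3}$$

**Lemma 2.3 (Nearest points).** *Let $\|w\|<2$ and $\sigma:=\operatorname{dist}(w,\mathcal M_i)<1$. Then $w$ has a unique nearest point $\pi\in\mathcal M_i$. It satisfies $\|\pi\|<4$, $w-\pi\in N_\pi\mathcal M_i$, and $(1-\sigma)\|\pi\|^2\le\|w\|^2$.*

*Proof.* Points of norm at least $4$ are farther from $w$ than $0$ is. So a nearest point $\pi$ exists by compactness, and $w-\pi$ is normal at $\pi$. For $p'\in\mathcal M_i\cap\overline B(0,4)$, (2.2) gives
$$\|w-p'\|^2=\sigma^2-2\langle w-\pi,p'-\pi\rangle+\|p'-\pi\|^2\ge\sigma^2+(1-\sigma)\|p'-\pi\|^2.$$
This proves uniqueness, and $p'=0$ gives the last claim. ∎

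### 2.2 Principal planes and the linear model

Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. Define
$$\Pi_k:=P_{T_x\mathcal M_{i(k)}},\qquad L_k:=I-(1+r)\Pi_k,\qquad \Phi_{k,j}:=L_{k-1}\cdots L_j,\qquad Z:=N_x\mathcal M_1\cap N_x\mathcal M_2,$$
with $\Phi_{j,j}=I$. The space $Z$ is trivial exactly when the intersection is transversal.

By the two-subspace decomposition [14], $\mathcal E$ is the orthogonal sum of the following subspaces, each invariant under $\Pi_0$ and $\Pi_1$:

- $T_x\mathcal M$ and $Z$;
- the mixed spaces $T_x\mathcal M_1\cap N_x\mathcal M_2$ and $N_x\mathcal M_1\cap T_x\mathcal M_2$;
- principal planes, in each of which the tangent spaces cut out two lines at an angle $\vartheta\in[\theta,\pi/2)$.

**Lemma 2.4 (Uniform product bounds).** *Each $L_k$ is the identity on $Z$ and preserves $Z^\perp$. For $j,l\ge0$,*
$$\|\Phi_{j+l,j}|_{Z^\perp}\|\le2(1+ls)q^{l-1},\qquad \sum_{l\ge0}\|\Phi_{j+l,j}|_{Z^\perp}\|\le\frac{13}{s}.\tag{2.4}$$

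*Proof.* The first assertion is immediate. On $T_x\mathcal M$ and the mixed spaces, the product has norm at most $r^{\lfloor l/2\rfloor}\le q^{l-1}$.

On a principal plane, choose a tangent–normal orthonormal basis for each manifold so that the change of coordinates, in either direction, is $\left(\begin{smallmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{smallmatrix}\right)$. In its own basis, $-L_k=\operatorname{diag}(r,-1)$. The product therefore has norm $\|G^l\|$, where
$$G=\begin{pmatrix}r\cos\vartheta&-\sin\vartheta\\ r\sin\vartheta&\cos\vartheta\end{pmatrix}.$$
Define $\alpha\in[0,\pi/2)$ by $\cos\vartheta=c\cos\alpha$. Then $\det G=q^2$ and $\operatorname{tr}G=2q\cos\alpha$, so Cayley–Hamilton gives
$$G^l=q^l\cos(l\alpha)I+q^{l-1}\frac{\sin l\alpha}{\sin\alpha}(G-q\cos\alpha\,I),$$
with the quotient read as $l$ if $\alpha=0$. Since $\sin^2\vartheta=s^2+c^2\sin^2\alpha$, separating the diagonal and off-diagonal parts yields
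$$\|G-q\cos\alpha\,I\|\le\tfrac{1-r}{2}+\sin\vartheta\le2s+\sin\alpha.$$
Using $|\sin l\alpha|\le\min\{1,l\sin\alpha\}$, we get $\|G^l\|\le q^l+q^{l-1}(2ls+1)$. This proves the first bound. The sum is at most $1+2/(1-q)+2s/(1-q)^2\le13/s$. ∎

**Lemma 2.5 (Multipliers and the Chebyshev orbit).** *Every $y\in N_x\mathcal M$ splits as $y=\nu_0+\nu_1$ with $\nu_j\in N_x\mathcal M_{i(j)}$ and $\|\nu_j\|\le\|y\|/s$. For $k\ge1$, put $\bar e_k:=\Phi_{k,1}(\nu_1-t_1\Pi_0y)$. Then*
$$\|\Pi_k\bar e_k\|\le t_0q^k\|y\|,\qquad \Pi_0\bar e_{2m}=t_{2m}\,p_m^\rho(\Pi_0\Pi_1)\Pi_0y.\tag{2.5}$$

*Proof.* Split $y$ in each summand. On $Z$, assign half to each $\nu_j$. On a mixed space, assign everything to the manifold for which that space is normal. On a principal plane the splitting is unique, and $\|\nu_1\|\sin\vartheta=\|\Pi_0y\|$ there, with the symmetric identity for $\nu_0$. Summing squares gives the bound on $\nu_j$.

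Set $\bar e_0:=\nu_1+(t_0-1)\Pi_0y$. Since $\Pi_0\nu_1=\Pi_0y$, we have $\Pi_0\bar e_0=t_0\Pi_0y$ and $L_0\bar e_0=\bar e_1$. Let $a_k:=(-1)^k\Pi_k\bar e_k$ and $W:=\Pi_0+\Pi_1-I$. On the range of $\Pi_k$, the operator $W$ acts as $\Pi_{k+1}$. Thus $a_1=t_1\Pi_1\Pi_0y=(q/c)Wa_0$. Applying $\Pi_{k+1}=\Pi_{k-1}$ to
$$\bar e_{k+1}=\bar e_{k-1}-(1+r)(\Pi_{k-1}\bar e_{k-1}+\Pi_k\bar e_k)$$
gives $a_{k+1}=(2q/c)Wa_k-q^2a_{k-1}$. Hence
$$a_k=t_0q^k\,T_k(W/c)\,\Pi_0y.$$
The vector $\Pi_0y$ is orthogonal to $T_x\mathcal M\oplus Z$. On the remaining summands, the self-adjoint operator $W$ has eigenvalues $0$ and $\pm\cos\vartheta$, all in $[-c,c]$. This proves the inequality in (2.5). The identity follows from (2.1), from $T_{2m}(u)=T_m(2u^2-1)$, and from $W^2=\Pi_0\Pi_1$ on the range of $\Pi_0$. ∎

## 3 A Chebyshev–Dykstra realization

### 3.1 The iteration

For $0<\beta<1$, write $\sigma=\operatorname{dist}(w,\mathcal M_i)$ and $\pi=P_{\mathcal M_i}(w)$, and define the *safeguarded projection*
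$$P_i^\beta(w):=\begin{cases}\pi,&\sigma\le\beta\tau,\\[2pt] \pi+\dfrac{\sigma-\beta\tau}{(1-\beta)\sigma}(w-\pi),&\beta\tau<\sigma<\tau,\\[6pt] w,&\sigma\ge\tau.\end{cases}$$
This is the firm shrinkage of Gao and Bruce [12], applied to the normal displacement.

**Algorithm 1.** Given $y$, $\theta$, $\tau$, and $\mu\in(0,\frac12]$, set
$$\kappa:=\tfrac12-\tfrac\mu4,\qquad z_0:=P_{\mathcal M_1}(y),\qquad n_0:=y-z_0.$$
For $k=1,2,\dots$, compute
$$w_k=z_{k-1}+\frac{y-z_{k-1}-n_{k-1}}{t_k},\qquad z_k=P_{i(k)}^{\kappa/t_k}(w_k),\qquad n_k=t_k(w_k-z_k).\tag{3.1}$$

The *plain iteration* uses $z_k=P_{\mathcal M_{i(k)}}(w_k)$ instead and needs neither $\tau$ nor $\mu$. In both versions, $z_{2m}$ costs as much as $m$ AP evaluations plus the initial projection.

With $t_k\equiv1$, the plain iteration would be Dykstra's algorithm. With $t_k\equiv1/(1-r)$, it would be the optimally tuned AAMR recursion of [3]. Our schedule is chosen to reproduce, on subspaces, the cyclic Chebyshev recurrence of Golub and Varga [13].

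### 3.2 Convergence to the metric projection

**Theorem 3.1 (Degree-uniform Chebyshev acceleration).** *Let Assumption 2.1 hold at $x$, and let $\mu\in(0,\frac12]$. Suppose that $y\in x+N_x\mathcal M$ satisfies*
$$\eta:=\frac{d}{\tau\sin\theta}\le\frac{1-\mu}{2},\qquad d:=\|y-x\|.$$
*Then $x=P_{\mathcal M}(y)$, Algorithm 1 is well defined, and the following statements hold.*

(i) *There is an absolute constant $c_0>0$ such that*
$$\|z_k-P_{\mathcal M}(y)\|\le14\exp(-c_0\mu^2k\sin\theta)\,d,\qquad k\ge1.$$

(ii) *If $\eta\le1/10$, Algorithm 1 coincides with the plain iteration. With $b:=11\sqrt{\eta/r}$,*
$$\|z_{2m}-P_{\mathcal M}(y)\|\le C_m(\rho)\exp\!\big(10\eta+2m(b+b^2)\sin\theta\big)\,d,\qquad m\ge1.$$

(iii) *If $\mathcal M_1,\mathcal M_2$ are $C^2$, the map $H_m$ sending the starting point of the plain iteration to $z_{2m}$ satisfies*
$$DH_m(x)=p_m^\rho(DS_{\rm AP}(x))\,P_{T_x\mathcal M_1}.$$

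Every nearest point $x\in\mathcal M$ of $y$ satisfies $y-x\in N_x\mathcal M$. So if $\mathcal M$ is closed and Assumption 2.1 holds along it, the theorem covers the whole tube of radius $\frac12(1-\mu)\tau\sin\theta$.

The proof uses three lemmas. The first controls a single step. The second gives monotonicity with respect to a convex set of multipliers. The third bounds the distance to that set. It is needed because the linear model does not contract along $Z$.

**Lemma 3.2 (One safeguarded step).** *Let $t\ge1$, $\|w\|<2$, $z=P_i^{\kappa/t}(w)$, $n=t(w-z)$, and $\Pi=P_{T_x\mathcal M_i}$. Then $\|n\|\le\kappa$, and there is $\gamma\ge\frac12\|z\|^2$ such that*
$$\|(I-\Pi)z\|\le\gamma,\qquad \langle n,z\rangle\ge\kappa(\gamma-\|z\|^2),\qquad \|\Pi n\|\le\|n\|\|z\|+\kappa\big(\gamma-\tfrac12\|z\|^2\big).\tag{3.2}$$
*If $\operatorname{dist}(w,\mathcal M_i)\le\kappa/t$, then $\gamma=\frac12\|z\|^2$.*

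*Proof.* Let $\beta=\kappa/t$. In the three cases defining $P_i^\beta$, put $h=0$, $h=(\sigma-\beta)/(1-\beta)$, and $h=1$, respectively. Set
$$\gamma:=h-\tfrac12h^2+\tfrac12\|z\|^2.$$
In the first two cases, Lemma 2.3 applies and $\|z-\pi\|=h$. For a unit vector $v\in N_x\mathcal M_i$, (2.3) then gives $\|z-v\|\ge1-h$. This is trivial in the third case. Squaring yields $\langle z,v\rangle\le\gamma$, which is the first inequality.

For the second inequality and the bound on $n$, take the cases in turn.

- If $\sigma\le\beta$, then $z=\pi$, $n\in N_\pi\mathcal M_i$, and $\|n\|=t\sigma\le\kappa$. By (2.2), $\langle n,z\rangle\ge-\frac\kappa2\|z\|^2$.
- If $\beta<\sigma<1$, let $v=(w-\pi)/\sigma$. Then $z=\pi+hv$ and $n=\kappa(1-h)v$. By (2.3), $\|z+n/\kappa\|=\|\pi+v\|\ge1$, and squaring gives the claim.
- If $\sigma\ge1$, then $n=0$ and $\|z\|\ge1$, so $\gamma\le\|z\|^2$.

Finally, if $n\ne0$, then $n$ is normal at $\pi$. By (2.2), $\|\Pi n\|\le\|n\|\|\pi\|\le\|n\|(\|z\|+h)$. Since $\|n\|h\le\kappa(1-h)h\le\kappa(h-\frac12h^2)$, the third inequality follows. ∎

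From now on, the hypotheses of Theorem 3.1 are in force. Take $\nu_0,\nu_1$ from Lemma 2.5 and extend them with period two, so that $\|\nu_k\|\le\eta$. For $\zeta\in Z$, put $\nu_k^\zeta:=\nu_k+(-1)^k\zeta$. Then $\nu_k^\zeta\in N_x\mathcal M_{i(k)}$ and $\nu_k^\zeta+\nu_{k+1}^\zeta=y$. For $k\ge1$, define
$$\mathcal F:=\{\zeta\in Z:\|\nu_0^\zeta\|\le\kappa,\ \|\nu_1^\zeta\|\le\kappa\},\qquad e_k:=(-1)^k(t_kw_k-\nu_k),\qquad \delta_k:=\operatorname{dist}(e_k,\mathcal F).$$
The set $\mathcal F$ is compact and convex. It contains $0$ because $\kappa-\eta\ge\mu/4$. Let $\gamma_k$ be the number given by Lemma 3.2 at step $k$.

By (3.1) and (2.1), $t_kw_k=t_kz_k+n_k$ and $t_{k+1}w_{k+1}=rt_kz_k-n_k+y$. Hence, for every $\zeta\in Z$,
$$e_k-\zeta=(-1)^k(t_kz_k+n_k-\nu_k^\zeta),\qquad e_{k+1}-\zeta=(-1)^k(-rt_kz_k+n_k-\nu_k^\zeta).\tag{3.3}$$
Subtracting these identities gives a perturbation of the linear model:
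$$\begin{gathered}e_{k+1}=L_ke_k+f_k,\qquad f_k:=(-1)^{k+1}(1+r)g_k,\\ g_k:=t_kz_k-(-1)^k\Pi_ke_k=t_k(I-\Pi_k)z_k-\Pi_kn_k.\end{gathered}\tag{3.4}$$

The next lemma is a variable-step form of the Peaceman–Rachford monotonicity argument [17]. As in [4], a strongly convex term compensates for weak convexity.

**Lemma 3.3 (Energy estimates).** *Algorithm 1 is well defined, and $(\delta_k)$ is nonincreasing. For $k\ge1$,*
$$\delta_k\le\|e_k\|\le(2+d)\eta\le\tfrac54,\qquad \|z_k\|\le\frac{\delta_k}{t_k-1/2}\le2s\delta_k,\tag{3.5}$$
$$\sum_{j\ge k}t_j\|z_j\|^2\le\frac{2\delta_k^2}{\mu},\qquad \sum_{j\ge k}t_j\gamma_j\le\frac{10\delta_k}{\mu}.\tag{3.6}$$

*Proof.* Suppose $\|w_k\|<2$, so that Lemma 3.2 applies. For $\zeta\in\mathcal F$, put $u=n_k-\nu_k^\zeta$. By (3.2),
$$\langle z_k,u\rangle\ge(\kappa-\|\nu_k^\zeta\|)\gamma_k-\kappa\|z_k\|^2.\tag{3.7}$$
Using (3.3), $(1-r)t_k\ge1$, and $1-2\kappa=\mu/2$, we obtain
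$$\begin{aligned}\|e_k-\zeta\|^2-\|e_{k+1}-\zeta\|^2&=(1+r)t_k\big[(1-r)t_k\|z_k\|^2+2\langle z_k,u\rangle\big]\\&\ge t_k\Big[\tfrac\mu2\|z_k\|^2+2(\kappa-\|\nu_k^\zeta\|)\gamma_k\Big]\ge0.\end{aligned}\tag{3.8}$$

Since $d\le\eta<\frac12$, Lemma 2.3 gives $\|z_0\|\le d/\sqrt{1-d}\le(1+d)d$. Also $w_1=z_0$, so $\|e_1\|=\|\nu_1-z_0/s\|\le(2+d)\eta$. Whenever $\|e_k\|\le\|e_1\|$, we have
$$\|w_k\|\le t_k\|w_k\|\le(3+d)\eta<2,\tag{3.9}$$
and (3.8) with $\zeta=0$ gives $\|e_{k+1}\|\le\|e_k\|$. By induction, all steps are defined and (3.7)–(3.9) always hold. In particular, $\delta_k$ is nonincreasing.

Now let $\zeta$ be the point of $\mathcal F$ nearest to $e_k$. By (3.7) and (3.3),
$$(t_k-\tfrac12)\|z_k\|^2\le\langle z_k,t_kz_k+u\rangle\le\|z_k\|\delta_k,$$
which completes (3.5). Summing (3.8) with this $\zeta$ gives the first bound in (3.6). It also shows that $\|e_l-\zeta\|\le\delta_k$, and hence $\|e_l-e_k\|\le2\delta_k$, for $l\ge k$. Summing (3.8) with $\zeta=0$ instead gives
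$$\frac\mu2\sum_{j=k}^{l-1}t_j\gamma_j\le\|e_k\|^2-\|e_l\|^2\le\tfrac52\|e_k-e_l\|\le5\delta_k.\qquad∎$$

The third lemma adapts Robinson's error bound from a Slater point [19].

**Lemma 3.4 (Distance to the multiplier set).** *Let $\xi_j:=\|P_{Z^\perp}e_j\|$. For $j\ge1$,*
$$\delta_j\le\frac6{\sqrt\mu}\big(\xi_j+t_j\gamma_j+\xi_{j+1}+t_{j+1}\gamma_{j+1}\big).$$

*Proof.* Put $\zeta=P_Ze_j$ and $\Delta=\max\{0,\|\nu_0^\zeta\|-\kappa,\|\nu_1^\zeta\|-\kappa\}$. Applying $I-\Pi_k$ to the first identity in (3.3) gives
$$\|\nu_k^\zeta\|\le\kappa+t_k\gamma_k+\|e_k-\zeta\|.$$
Here $\|e_j-\zeta\|=\xi_j$. Since $Z\subset N_x\mathcal M_{i(j)}$,
$$\|e_{j+1}-\zeta\|\le\xi_{j+1}+(1+r)t_j\|P_Zz_j\|\le\xi_{j+1}+2t_j\gamma_j.$$
Taking $k=j$ and $k=j+1$, we get $\Delta\le\xi_j+\xi_{j+1}+2t_j\gamma_j+t_{j+1}\gamma_{j+1}$. As $\delta_j\le\xi_j+\operatorname{dist}(\zeta,\mathcal F)$, it suffices to show that $\operatorname{dist}(\zeta,\mathcal F)\le3\Delta/\sqrt\mu$.

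Assume $\Delta>0$, and let $\lambda\in(0,1)$ be the largest number with $\lambda\zeta\in\mathcal F$. For some $k\in\{0,1\}$,
$$\kappa^2=\|\nu_k^{\lambda\zeta}\|^2=(1-\lambda)\|\nu_k\|^2+\lambda\|\nu_k^\zeta\|^2-\lambda(1-\lambda)\|\zeta\|^2.$$
Rearranging, and using $\|\nu_k\|\le\eta<\kappa$ and $\lambda<1$, yields
$$\|\nu_k^\zeta\|^2-\kappa^2\ge(1-\lambda)(\kappa^2-\eta^2+\|\zeta\|^2)\ge2(1-\lambda)\|\zeta\|\sqrt{\kappa^2-\eta^2}.$$
The left side is at most $\frac94\Delta$, because $\|\nu_k^\zeta\|+\kappa\le\frac12+\frac54+\frac12$. Moreover,
$$\kappa^2-\eta^2\ge\tfrac\mu4\big(1-\tfrac{3\mu}4\big)\ge\big(\tfrac38\big)^2\mu.$$
Thus $(1-\lambda)\|\zeta\|\le3\Delta/\sqrt\mu$. ∎

*Proof of Theorem 3.1.* Suppose $x'\in\mathcal M$ and $\|y-x'\|\le d$. Then $\|x'\|<1$, so (2.2) gives $\langle y,x'\rangle=\langle\nu_0+\nu_1,x'\rangle\le\eta\|x'\|^2$. Hence $\|y-x'\|^2\ge d^2+\mu\|x'\|^2$, which forces $x'=0$. Thus $P_{\mathcal M}(y)=0$. The algorithm is well defined by Lemma 3.3.

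**(i)** By (3.2) and (3.4), $\|f_j\|\le3t_j\gamma_j+\|z_j\|$. Fix integers $k,J\ge1$. From (3.6), Cauchy–Schwarz, and $1/t_j\le2s$,
$$\sum_{j=k}^{k+J-1}\|f_j\|\le\Big(\frac{30}\mu+2\sqrt{\frac{Js}\mu}\Big)\delta_k.$$
Project the formula $e_j=\Phi_{j,k}e_k+\sum_{l=k}^{j-1}\Phi_{j,l+1}f_l$ onto $Z^\perp$ and sum over $j$. Since $\xi_k\le\delta_k$, the second bound in (2.4) gives
$$\sum_{j=k}^{k+J}\xi_j\le\frac{13}s\Big(\frac{31}\mu+2\sqrt{\frac{Js}\mu}\Big)\delta_k.$$
Monotonicity of $\delta_j$, Lemma 3.4, and (3.6) now yield
$$J\delta_{k+J}\le\sum_{j=k}^{k+J-1}\delta_j\le\frac{12}{\sqrt\mu}\sum_{j=k}^{k+J}(\xi_j+t_j\gamma_j)\le\frac{156}{s\sqrt\mu}\Big(\frac{32}\mu+2\sqrt{\frac{Js}\mu}\Big)\delta_k.$$
For $J=\lceil10^6/(\mu^2s)\rceil$, this implies $\delta_{k+J}\le0.32\,\delta_k\le\exp(-1)\delta_k$. Therefore $\delta_k\le\exp(1-k/J)\delta_1$. By (3.5), $\|z_k\|\le5\exp(1-k/J)\,d$, which proves (i) with $c_0=\frac12\cdot10^{-6}$.

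**(ii)** We may assume $d>0$. Since $d\le\eta\le1/10$, (3.9) gives $t_k\|w_k\|\le3.1\eta<\frac38\le\kappa$. So every step is an exact projection, $\gamma_k=\frac12\|z_k\|^2$, and $\|n_k\|\le3.1\eta$. By (3.5), $t_k\|z_k\|\le4.2\eta$. Hence (3.2) gives
$$\|g_k\|\le\big(\tfrac12t_k\|z_k\|+\|n_k\|\big)\|z_k\|\le6\eta\|z_k\|.$$
Put $X_k:=\|\Pi_ke_k\|$ for $k\ge1$. By (3.4), $t_k\|z_k\|\le X_k+6\eta\|z_k\|$. On $[0,\frac1{10}]$ we have $(1-6\eta)^{-1}\le\min\{\frac52,\exp(10\eta)\}$. Since $t_k\ge\max\{1,1/(2s)\}$, it follows that
$$\|z_k\|\le\exp(10\eta)\frac{X_k}{t_k},\qquad \|f_k\|\le60\eta sX_k.\tag{3.10}$$

With $\bar e_k$ as in Lemma 2.5, write $e_1=\bar e_1+f_0$, where
$$f_0:=t_1(\Pi_0y-z_0)=t_1\big(\Pi_0n_0-(I-\Pi_0)z_0\big).$$
From (2.2), $\|n_0\|\le d$, and $\|z_0\|\le1.1d$, we get $\|f_0\|\le2\eta d$. If we set $X_0:=t_0d\ge d/s$, the second bound in (3.10) also holds for $k=0$.

Now $e_k=\bar e_k+\sum_{j=0}^{k-1}\Phi_{k,j+1}f_j$, and $\Pi_k$ vanishes on $Z$. By (2.4), (2.5), and $120\eta/r\le b^2$, the numbers $Y_k:=q^{-k}X_k/X_0$ satisfy
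$$Y_0=1,\qquad Y_k\le1+b^2s\sum_{j=0}^{k-1}\big(1+(k-1-j)s\big)Y_j.$$
Let $\omega=b+b^2$ and $\Lambda=1+\omega s$. Summing a geometric series once and twice gives
$$s\sum_{j=0}^{k-1}\Lambda^j=\frac{\Lambda^k-1}\omega,\qquad s^2\sum_{j=0}^{k-1}(k-1-j)\Lambda^j\le\frac{\Lambda^k-1}{\omega^2}.$$
Since $b^2(1+\omega)\le\omega^2$, induction yields $Y_k\le\Lambda^k$. Thus
$$\|z_k\|\le\exp(10\eta+k\omega s)\,\frac{t_0q^k}{t_k}\,d.$$
Taking $k=2m$ and using (2.1) proves (ii).

**(iii)** We have $DP_{\mathcal M_i}(x)=P_{T_x\mathcal M_i}$ [16]. By the chain rule, $DH_m(x)$ is given by the plain iteration for the two tangent spaces. That linear iteration fixes $T_x\mathcal M$. For $y\in N_x\mathcal M$, it satisfies (3.4) with $g_k=0$ and $e_1=\bar e_1$. So $t_{2m}z_{2m}=\Pi_0\bar e_{2m}$, and (2.5) completes the proof. ∎

**Remark 3.5 (Why spectral information is not enough).** The scalar map $S(u)=\rho u+u^2$ has derivative $\rho$ at $0$ and a second fixed point at $\sin^2\theta$. Both realizations in [20] fix that point too. An analysis of them that uses only the normal spectrum and a second-derivative bound therefore cannot give a radius larger than order $\theta^2$. The order $\theta$ in Theorem 3.1 comes from treating the two projections separately.

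## 4 Retractions, work bounds, and optimality

### 4.1 Limiting map and induced retraction

**Corollary 4.1 (The induced retraction is the projection retraction).** *Let $\mathcal M_1,\mathcal M_2$ be $C^2$, and let $K\subset\mathcal M$ be compact. Suppose that the intersection is clean and $c_F\le\cos\theta$ near $K$. For each $\widehat q\in(r,1)$, there is an open neighborhood of $K$ on which the plain iteration converges to $P_{\mathcal M}$, with*
$$\|z_{2m}-P_{\mathcal M}(y)\|\le3\,\widehat q^{\,m}\operatorname{dist}(y,\mathcal M),\qquad m\ge1.$$
*If $\mathcal M$ is $C^\ell$ with $\ell\ge2$, the limiting map is $C^{\ell-1}$ near $K$. The induced retraction $(x,v)\mapsto P_{\mathcal M}(x+v)$ is second-order when $\ell\ge3$.*

*Proof.* By Remark 2.2, Assumption 2.1 holds with one $\tau$ on a compact neighborhood $K'$ of $K$ in $\mathcal M$. Every $y$ close enough to $K$ has a nearest point in $\mathcal M$, and that point lies in $K'$. Shrink the neighborhood until $\eta\le1/25$ and $2s(b+b^2)\le\log(\widehat q/r)$. Then apply Theorem 3.1, using $C_m(\rho)\le2r^m$ and $2\exp(2/5)<3$. The stated properties of $P_{\mathcal M}$ are proved in [1]. ∎

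In the setting of [20, Theorem 5.3], any $\theta$ below the minimum Friedrichs angle on $K$ may be used here. The minimum itself may be used for starting points that project onto $K$. For comparison, the fixed-degree spectral factor $C_m(\rho)^{1/m}$ exceeds $r$ for every $m$.

### 4.2 Friedrichs-angle scaling

By Theorem 3.1(i), $P_{\mathcal M}(y)$ is computed to accuracy $\varepsilon d$, for $\varepsilon\le\frac12$, with $O(\mu^{-2}\theta^{-1}\log(1/\varepsilon))$ projections. If only feasibility is wanted, one restart also gives the leading constant predicted in [20, Remark 5.6].

**Corollary 4.2 (Nonlinear work bound).** *In Theorem 3.1, suppose that $\theta\le\pi/6$ and that Assumption 2.1 holds throughout $\mathcal M\cap\overline B(x,\tau)$. Let $\log(1/\varepsilon)\ge3$. Then a point within $\varepsilon d$ of $\mathcal M$ is obtained from at most*
$$\frac{\log(1/\varepsilon)}{\log(1/r)}+O\!\left(\frac{\log\log(1/\varepsilon)}{\mu^2\theta}\right)$$
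*pairs of projections. The implied constant is absolute, and $\log(1/r)\sim2\theta$ as $\theta\downarrow0$.*

*Proof.* Put $\ell=\log(1/\varepsilon)$. By Theorem 3.1(i), $O(\mu^{-2}\theta^{-1}\log\ell)$ steps produce $y'$ with $\|y'-x\|\le10^{-3}\ell^{-2}d$. A nearest point of $\mathcal M$ to $y'$ exists and lies in $\overline B(x,\tau)$. So Theorem 3.1(ii) applies to $y'$, with $\eta'\le5\cdot10^{-4}\ell^{-2}$. Since $r\ge\frac13$, the corresponding $b$ is at most $1/(2\ell)$.

Restart at $y'$ with $m=\lceil\ell/\log(1/r)\rceil$. As $\log(1/r)\ge2s$, we have $2ms\le\ell+1$, and the exponent in Theorem 3.1(ii) is at most $2$. Also $C_m(\rho)\le2\varepsilon$. The final error is at most $2\exp(2)\,10^{-3}\varepsilon d<\varepsilon d$. ∎

### 4.3 Optimality of the radius and the rate

**Proposition 4.3 (Upper bound on the radius).** *For every $\tau>0$ and $\theta\in(0,\pi/2)$, there are two spheres satisfying Assumption 2.1 along their intersection $\mathcal M$ such that no continuous map*
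$$\{y:\operatorname{dist}(y,\mathcal M)\le\tau\sin(\theta/2)\}\to\mathcal M$$
*fixes $\mathcal M$ pointwise. Moreover, $P_{\mathcal M}$ is not single-valued on this tube.*

*Proof.* In $\mathbb R^3$, take spheres of radius $\tau$ centered at $(0,0,\pm\tau\cos(\theta/2))$. They satisfy (2.2) and meet in the circle of radius $\tau\sin(\theta/2)$ about the origin. Their outward unit normals there have inner product $-\cos\theta$, so the intersection is transversal with Friedrichs angle $\theta$. The tube contains the disc bounded by $\mathcal M$, which admits no continuous retraction onto its boundary. The origin is equidistant from all points of $\mathcal M$. ∎

As $\mu\downarrow0$, Theorem 3.1 reaches every radius below $\frac12\tau\sin\theta=\cos(\theta/2)\,\tau\sin(\theta/2)$. The radius is therefore sharp for small angles, including its leading constant.

**Remark 4.4 (Optimality of the rate).** Consider intersecting affine subspaces with Friedrichs angle at least $\theta$. Their Douglas–Rachford map $T_{\rm DR}$ has fixed-point set $\mathcal M+Z$. Han et al. [15, Lemma 3.3 and Theorem 3.5] prove the following in sufficiently large dimension. For every deterministic method that starts at $y_0$, makes $2m+1$ projections, and outputs $\widehat z$,
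$$\sup\frac{\|\widehat z-T_{\rm DR}\widehat z\|}{\operatorname{dist}(y_0,\mathcal M+Z)}\ \ge\ \min_{\deg p\le m,\ p(1)=1}\ \max_{\lambda\in[0,\rho]}\sqrt{1-\lambda}\,|p(\lambda)|,$$
where the supremum runs over instances. By Chebyshev's minimax property, the right side is at least $sC_m(\rho)\ge sr^m$.

Suppose that a method with $m$ pairs of projections guarantees $\operatorname{dist}(\widehat z,\mathcal M)\le\varepsilon\operatorname{dist}(y,\mathcal M)$ on this class. Run it from $y=P_{\mathcal M_1}(y_0)$. Both $P_{\mathcal M_1}$ and $I-T_{\rm DR}$ are nonexpansive, so
$$\operatorname{dist}(y,\mathcal M)\le\operatorname{dist}(y_0,\mathcal M+Z),\qquad \|\widehat z-T_{\rm DR}\widehat z\|\le\operatorname{dist}(\widehat z,\mathcal M).$$
Hence $\varepsilon\ge sr^m$, that is, $m\ge\log(s/\varepsilon)/\log(1/r)$. The leading term in Corollary 4.2 cannot be improved as $\varepsilon\downarrow0$ by any dimension-independent deterministic guarantee.

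## 5 Conclusion

A Dykstra-type realization of the Chebyshev polynomials turns the spectral prediction of [20] into a nonlinear complexity bound. The bound holds on a tube of asymptotically optimal radius, and the limiting map is the metric projection itself.

The analysis concerns exact projections and, as in [20], uses a known lower bound on the angle. It does not treat the general fixed-point maps or inexact projections of [20], and it makes no uniformity claim for the two realizations studied there. The numerical constants, especially $c_0$, have not been optimized, and the gap between the radii $\frac12\tau\sin\theta$ and $\tau\sin(\theta/2)$ remains open.

## References

1. P.-A. Absil and J. Malick. Projection-like retractions on matrix manifolds. *SIAM J. Optim.* 22 (2012).
2. F. Andersson and M. Carlsson. Alternating projections on nontangential manifolds. *Constr. Approx.* 38 (2013).
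3. F. J. Aragón Artacho and R. Campoy. Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces. arXiv:1711.06521.
4. İ. Bayram and I. W. Selesnick. The Douglas–Rachford algorithm for weakly convex penalties. Preprint, 2015.
5. Y. Bello-Cruz. On the sharp linear convergence rate of the circumcentered–reflection method on subspaces. arXiv:2606.07888.
6. J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3 (2019).
7. A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.* 1 (2015).
8. S. Chen, Y. He, and W. Huang. Retractions by alternating projections. arXiv:2605.17384.
9. R. L. Dykstra. An algorithm for restricted least squares regression. *J. Amer. Statist. Assoc.* 78 (1983).
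10. M. Fält and P. Giselsson. Generalized alternating projections on manifolds and convex sets. arXiv:2101.07286.
11. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).
12. H.-Y. Gao and A. G. Bruce. WaveShrink with firm shrinkage. *Statist. Sinica* 7 (1997).
13. G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II. *Numer. Math.* 3 (1961).
14. P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144 (1969).
15. Y. Han, F. Guan, K. Lv, Y. Bai, and J. Yuan. An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles. arXiv:2612.48343.
16. A. S. Lewis and J. Malick. Alternating projections on manifolds. *Math. Oper. Res.* 33 (2008).
17. P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16 (1979).
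18. I. Necoara and O. Fercoq. Linear convergence of dual coordinate descent on non-polyhedral convex problems. arXiv:1911.06014.
19. S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control* 13 (1975).
20. D. Zheng and S. Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150.
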